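# Exponential inequalities for bounded random fields with a pathwise dependence term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hoeffding and Bernstein inequalities of Dedecker and Delyon for random fields contain a dependence term made of sup norms of conditional expectations. We ask whether these norms can be deleted, so that the term becomes random, like the quadratic variation in Freedman's inequality. In dimension $d\ge2$ this is impossible with the usual σ-fields. With a different family of σ-fields it is possible for every bounded field on $\mathbb Z^d$ and all deterministic weights, with no mixing assumption and with a constant depending only on $d$. For unweighted sums and small Laplace parameters, the leading constant can be brought arbitrarily close to the Gaussian one. Sub-Gaussian bounds for maxima follow under summability conditions in $L_1$ instead of $L_\infty$.

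**Key words:** random fields, exponential inequality, self-normalization, mixing.

## 1 Introduction

Throughout, $(X_k)_{k\in\mathbb Z^d}$ is a real random field with $|X_k|\le1$, $\Lambda$ is a finite set of sites, and $S=\sum_{k\in\Lambda}X_k$. We write $|k|$ for the sup norm and $\mathcal F(G)=\sigma(X_l,\ l\in G)$. The letter $C$ denotes constants depending only on $d$.

For a martingale with increments bounded by 1, Freedman's inequality [11] reads

$$P(S\ge A,\ \langle X\rangle\le y)\le\exp\Big(-\frac{A^2}{2y+2A/3}\Big).\tag{1}$$

The quadratic variation $\langle X\rangle$ has to be small only on the realized trajectory. For a centered field, Delyon [10, Theorem 4], following Rio [16] and Dedecker [8], proves

$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2(v+2q)+2A/3}\Big).\tag{2}$$

Here $v$ is a sum of sup norms of conditional second moments. If the sites are sorted by their distance to each $k$, then $q$ is, up to a constant, at most what one gets by taking the sup norm of every term of

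$$\tilde q=\sum_{k\in\Lambda}\sum_{r\ge1}r^{d-1}\,\big|E[X_k|\mathcal F(G_{k,r})]\big|.\tag{3}$$

The set $G_{k,r}$ is either $\{l:|l-k|\ge r\}$ or the part of this set which precedes $k$ lexicographically.

For time series, [10] replaces $v$ with $\langle X\rangle$, but keeps $q$ deterministic. This is a real restriction, because a single rare configuration with long-range influence makes $q$ large. The minus boundary condition in the plus phase of the low temperature Ising model is an example. Our question is whether all the sup norms can be removed: *does a field satisfy an inequality like (1), with a dependence term evaluated on the realized configuration?*

With $\tilde q$ itself the answer is no when $d\ge2$, for both choices of $G_{k,r}$ (Proposition 3). It becomes yes, for every bounded field, if we condition on suitable subsets of the distant sites.

**The σ-fields.** Let $u=(u_0,u_1,\dots)$ be independent uniform elements of $\{0,1\}^d$. This is an auxiliary parameter: $E$ refers only to $X$, and averages over $u$ are written $\int du$. Let $\mathcal D_i$ be the partition of $\mathbb Z^d$ into the cubes $x+\{0,\dots,2^i-1\}^d$ whose corner satisfies $x\equiv\sum_{a<i}2^au_a\pmod{2^i}$. These cubes have *order* $i$ and cardinality $v_i=2^{id}$. The one containing $k$ is $B_i(k)$.

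Two sites $k,l$ are separated by $\mathcal D_i$ with probability at most $d|k-l|2^{-i}$. We discard the null set of $u$ for which some pair is separated at every order.

For $B\in\mathcal D_i$, let $B^{(m)}$ be the union of the cubes $B+2^ix$, $|x|\le m$. We call $B^{(3)}$ the *tile* of $B$. Its *colour* is its corner modulo 7. Since 7 is odd, the corners of the tiles of order $i$ and given colour form a coset of $7\cdot2^i\mathbb Z^d$. Hence these tiles partition $\mathbb Z^d$, and each tile of order $i+1$ splits into $2^d$ *children* of order $i$ and the same colour.

Order the children of each tile lexicographically. The *past* $T^-$ of a tile $T$ is the union of the earlier siblings of $T$ and of the earlier siblings of all its ancestors. It is disjoint from $T$. For tiles of the same colour,

$$T\subset T'\ \Longrightarrow\ T'^-\subset T^-\subset T'^-\cup T',\tag{4}$$

$$T\cap T'=\emptyset\ \Longrightarrow\ T^-\cup T\subset T'^-\ \text{ or }\ T'^-\cup T'\subset T^-.\tag{5}$$

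To see (5), consider the smallest common ancestor. We attach to $B$ the past of its tile and a ring around it:

$$\mathcal F_B=\mathcal F\big(T^-\cup(T\setminus B^{(1)})\big),\qquad T=B^{(3)}.\tag{6}$$

All the sites involved are at distance more than $2^i$ from $B$. Finally we set

$$\eta_{k,i}=\int\big|E[X_k|\mathcal F_{B_i(k)}]\big|\,du,\qquad \rho_{k,i}=v_i\eta_{k,i}+\sum_{|l-k|<14\cdot2^i}\eta_{l,i},\qquad \rho_k=\sum_{i\ge0}\rho_{k,i}.\tag{7}$$

The set in (6) is an increasing union of finite sets, each depending on finitely many $u_a$. Martingale convergence therefore provides a jointly measurable version of the integrand.

**First order results.** Theorem 1 states that for every finitely supported real sequence $(h_k)$,

$$E\exp\Big(\sum_kh_kX_k-C\sum_kh_k^2(1+\rho_k)\Big)\le1.$$

The random variables $\rho_k$ do not depend on $h$. Thus, outside one exceptional event, all bounded weightings of the field over $\Lambda$ have Gaussian tail bounds, and a first moment is enough to control this event. This gives sub-Gaussian bounds for maxima under polynomial strong mixing (Corollary 7).

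**Second order results.** The constant $C$ is large. For unweighted sums and small $t$, Theorem 5 gives a bound whose main term is $(1+\delta)t^2/2$ times an empirical estimate of the variance, for any $\delta>0$. Unlike in the second order approach of [10], the remainder contains no conditional covariances.

**Earlier work.** Inequalities of this form are the basis of the theory of self-normalized martingales [2, 9]; see [1] for regenerative processes. For fields, the closest work is that of Blanchard, Carpentier and Zadorozhnyi [3]. They extend the dyadic martingale method of [14] by means of a hierarchical order on $\mathbb Z^d$, an idea that we also use. Their sub-Gaussian bound needs sup norms. It allows these to decay more slowly than [8, 10] do, and we do not recover that improvement.

Configuration-dependent quantities also appear in the coupling method of [5] and the exchangeable pairs method of [4]. Gaussian concentration is derived from finitary codings in [6]. We know of no earlier pathwise version of (2) valid for arbitrary bounded fields. The colouring of the tiles is the three lattice theorem of [13], with 7 in place of 3.

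Section 2 contains the first order inequality and the counterexample, and Section 3 the second order inequality. Mixing assumptions enter only in Section 4. Standard martingale estimates are collected in the Appendix.

## 2 First order approach

### 2.1 General bounds

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that for every field with $|X_k|\le1$ and every finitely supported deterministic real sequence $(h_k)$,*

$$E\exp\Big(\sum_kh_kX_k-C\sum_kh_k^2(1+\rho_k)\Big)\le1,\tag{8}$$

$$E\exp\Big(\sum_kh_kX_k-C\sum_kh_k^2(X_k^2+\rho_k)\Big)\le1\qquad\text{if }\max_k|h_k|\le1/C.\tag{9}$$

*Moreover, for every real $t$,*

$$E\exp\Big(tS-Ct^2\sum_{k\in\Lambda}\Big(1+\sum_{i\ge0}2^{id}\eta_{k,i}\Big)\Big)\le1.\tag{10}$$

**Remark.** The double sum in (10) is the dyadic analogue of $\tilde q$. No centering is assumed, and $\rho_k$ may be infinite. We use the conventions $0\cdot\infty=0$ and $e^{-\infty}=0$.

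We cut the sum into blocks of bounded total weight and treat these by martingale inequalities. The difficulty is to control the sum of the squares of the blocks. We expand it over all smaller scales, and observe that the martingales which appear have their variation bounded by a small multiple of a sum of squares of the same kind. This is the content of Lemma 2.

Let $\mathcal C$ be the set of random variables $Y$ such that $Ee^Y\le1$. It is stable under decreasing $Y$, under averaging, and under combinations with nonnegative weights of sum at most 1 (Proposition 9).

Fix $u$, and write $\eta^u,\rho^u$ for the quantities (7) before integration. For later use we allow the $h_k$ to be vectors of a Euclidean space, finitely supported and not all zero. Let $\hat B$ be the cube of next order containing $B$, and set

$$S_B=\sum_{k\in B}h_kX_k,\qquad\mu(B)=\sum_{k\in B}\|h_k\|,\qquad w(B)=\Big(|B|\sum_{k\in B^{(6)}}\|h_k\|^2\Big)^{1/2},$$

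$$R^u_j=\sum_k\|h_k\|^2\sum_{i\ge j}\rho^u_{k,i},\qquad Q^u=\sum_k\|h_k\|^2X_k^2+R^u_0.$$

We shall use three properties of $w$:

$$\|S_{B'}\|\le\mu(B')\le w(B)\quad\text{if $B'\subset B^{(6)}$ has the same order as $B$},\tag{11}$$

$$w(B')\ge2^{d/2}w(B)\quad\text{if $B\subset B'^{(3)}$ and $B'$ has larger order},\tag{12}$$

$$\sum_{i\ge j}\sum_{B\in\mathcal D_i}w(\hat B)\,\|E[S_B|\mathcal F_B]\|\le2^{d/2}R_j^u.\tag{13}$$

The first is the Cauchy–Schwarz inequality. The second holds because $B^{(6)}\subset B'^{(6)}$. For the third, note that for $k\in B\in\mathcal D_i$

$$w(\hat B)\|h_k\|\le2^{d/2}\Big(v_i\|h_k\|^2+\sum_{|l-k|<14\cdot2^i}\|h_l\|^2\Big),$$

then multiply by $\eta^u_{k,i}$ and sum.

Fix $\varepsilon>0$ and call $B$ *light* if $w(B)\le\varepsilon$. By (12), subcubes of light cubes are light. Since $w(B_i(k))\to\infty$, every light cube lies in a maximal one. Only finitely many light cubes have $w(B)>0$. Define

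$$Z=\sum_{B\text{ light}}a(B)\|S_B\|^2,$$

where $a(B)=1$ if $B$ is maximal and $a(B)=w(B)/\varepsilon$ otherwise. Thus $w(B)\le\varepsilon a(B)$. By (12), the sum of $a(B)$ over the light cubes containing a given site is at most $\sum_{n\ge0}2^{-n/2}<4$.

We use the classical Whitney decomposition off the diagonal. Two cubes of the same order form a *Whitney pair* if $B'\not\subset B^{(1)}$ and $\hat B'\subset\hat B^{(1)}$. This relation is symmetric. Each $B$ has at most $6^d$ partners, all contained in $B^{(3)}\setminus B^{(1)}$. Each pair of sites $(k,l)$ with $|k-l|>1$ belongs to $B\times B'$ for exactly one Whitney pair.

**Lemma 2.** *Set $K=2\cdot7^{3d}$. Let $W=\sum c(B,B')\langle S_B,S_{B'}\rangle$, where the sum is over Whitney pairs of light cubes of order at least $j$, and the coefficients are deterministic and lie in $[-1,1]$. Then*

$$\lambda Z-8K\lambda Q^u\in\mathcal C\qquad\text{for }0\le\lambda\le\frac1{64K\varepsilon^2},\tag{14}$$

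$$sW-K|s|R^u_j-16K^2s^2\varepsilon^2Q^u\in\mathcal C\qquad\text{for }|s|\le\frac1{16K\varepsilon^2}.\tag{15}$$

*Proof.* Call a finite family of cubes *admissible* if their tiles are disjoint and have the same colour. By (5), such a family can be ordered so that $\mathcal F_B$ contains $\mathcal F_{B'}$ and $\mathcal F(B'^{(3)})$ for every earlier $B'$.

Write $W=\sum_B\langle S_B,G_B\rangle$ with $G_B=\sum_{B'}c(B,B')S_{B'}$. The vector $G_B$ is $\mathcal F_B$-measurable, and $\|G_B\|\le6^dw(B)$ by (11).

Sort the light cubes with $w(B)>0$ into classes, according to the colour of their tile and the integer $n\ge0$ such that

$$\varepsilon2^{-(n+1)/2}<w(B)\le\varepsilon2^{-n/2}.$$

Tiles of one colour are nested or disjoint, and (12) excludes strict nesting within a class. So every class is admissible. Give the class the weight $p=7^{-d}2^{-n/2}/4$. These weights have sum less than 1, and $p\ge7^{-d}w(B)/(4\varepsilon)$ for every $B$ in the class.

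Since $|\langle S_B,G_B\rangle|\le\mu(B)\|G_B\|$, the estimate (29) shows that for every real $s$ the sum over a class of

$$\frac sp\big\langle S_B-E[S_B|\mathcal F_B],\,G_B\big\rangle-\frac{s^2}{2p^2}\mu(B)^2\|G_B\|^2$$

belongs to $\mathcal C$. Combine the classes with their weights. By (12) and (13), the conditional expectations contribute at most $6^d|s|R^u_j$.

For the quadratic terms, we use $\mu(B)\le w(B)$, and then $\mu(B)\le w(B')$ for each partner $B'$:

$$\sum_B\frac{\mu(B)^2}{2p}\|G_B\|^2\le2\cdot7^d\varepsilon\sum_B\mu(B)\|G_B\|^2\le2\cdot7^d6^{2d}\varepsilon\sum_{B'\text{ light}}w(B')\|S_{B'}\|^2\le K\varepsilon^2Z.$$

We have shown that

$$sW-K|s|R^u_j-Ks^2\varepsilon^2Z\in\mathcal C,\qquad s\in\mathbb R.\tag{16}$$

Now expand the squares in $Z$. If two sites with $|k-l|>1$ lie in a cube $B''$, then so do both cubes of their Whitney pair. Therefore

$$Z\le4\cdot3^d\sum_k\|h_k\|^2X_k^2+4W_0,$$

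where $W_0$ has the form of the lemma, with $j=0$ and

$$c(B,B')=\frac14\sum_{B''\text{ light},\ B''\supset B\cup B'}a(B'')\in[0,1].$$

Apply (16) to $W_0$ with $s=8\lambda$. Since $Ks\varepsilon^2\le1/8$, we get $sZ/8-KsQ^u\in\mathcal C$, which is (14).

Finally, (15) is the average of (16), taken at $2s$, and of (14), taken at $\lambda=4Ks^2\varepsilon^2$. □

*Proof of Theorem 1.* We may assume $h\ne0$. Fix $u$, take $\varepsilon=1/(16K)$, and let $\mathcal M$ be the family of maximal light cubes with $w(B)>0$. Sort $\mathcal M$ by the colour of the tile and the parity of the order. This makes at most $K$ classes.

Each class is admissible. Otherwise it contains $B,B'$ with $B^{(3)}\subset B'^{(3)}$ and orders differing by at least 2. Then $\hat B\subset B'^{(3)}$, and (12) gives $w(\hat B)\le w(B')\le\varepsilon$. This contradicts the maximality of $B$.

Apply (30) in each class to the variables $2KS_B$, which are bounded by $1/8$, and combine the classes with weights $1/K$. Since $\sum_{\mathcal M}S_B^2\le Z$, we obtain

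$$2\sum_{B\in\mathcal M}S_B-2\sum_{B\in\mathcal M}\big|E[S_B|\mathcal F_B]\big|-4KZ\in\mathcal C.$$

For $B\in\mathcal M$ we have $w(\hat B)>\varepsilon$. So by (13) the second sum is at most $2^{d/2}R^u_0/\varepsilon\le8K^2Q^u$. Averaging with (14) at $\lambda=4K$ yields

$$\sum_{B\in\mathcal M}S_B-24K^2Q^u\in\mathcal C.$$

A site $k$ of the support of $h$ which is not covered by $\mathcal M$ satisfies $w(\{k\})>\varepsilon$. There is no such site if $\max|h_k|\le13^{-d/2}\varepsilon$. In general $|h_kX_k|\le w(\{k\})^2/\varepsilon$ at such a site, so these sites contribute at most $16K\,13^d\sum h_k^2$. This proves (9) and (8) with $\rho^u$ in place of $\rho$, and it remains to average over $u$.

The quantity $R^u_0$ was used only through (13). When $h=t1_\Lambda$, we have $w(\hat B)\le2^d13^{d/2}|t|\,|B|$. So (13) with $j=0$ remains true if $R^u_0$ is replaced with $26^{d/2}t^2\sum_{k\in\Lambda}\sum_iv_i\eta^u_{k,i}$. This gives (10). □

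### 2.2 Failure with the usual σ-fields

The next result also covers any way of breaking ties between sites at the same distance.

**Proposition 3.** *Let $d\ge2$, $L\ge2$ and $\Lambda=\{1,\dots,L\}^d$, and make either choice of $G_{k,r}$ in (3). There exist a centered field with $|X_k|\le1$ and an event of probability at least $\exp(-CL\log L)$ on which $S\ge L^d/2$ and*

$$\big|E[X_k|\mathcal F(G)]\big|\le L^{-2d}\,1_{r<3L}\tag{17}$$

*for all $k\in\Lambda$, $r\ge3$ and $G_{k,r+1}\subset G\subset G_{k,r}$.*

**Remark.** On this event $|\Lambda|+\tilde q\le CL^d$. An inequality like (1) with $|\Lambda|+\tilde q$ in place of $\langle X\rangle$, with any constants depending on $d$, would bound its probability by $C\exp(-L^d/C)$. This is false for large $L$.

*Proof.* We choose a random region $N$ from a list of at most $3L^{d+1}$ regions, each with an integer height. The probability of a region is proportional to $M^{\text{height}}$, where $M=3L^{3d+1}$. We set $\xi_k=1_{k\notin N}$ and $X_k=\xi_k-E\xi_k$.

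The list will have the following property, for all $k,r,G$ as in the statement: *some region contains $k$, avoids $G$, and is strictly higher than every region which avoids both $G$ and $k$.* Put $s_0=\min(r-1,L)$.

*Exterior of a ball.* The regions are the cubes $\{l:|l-a|\le s\}$, with $a\in\Lambda$ and height $s\in\{0,\dots,L\}$, and the empty set, with height $-1$. The cube with $a=k$ and $s=s_0$ contains $k$ and avoids $G$. A cube avoiding both satisfies $s<|a-k|<L$ and $s+|a-k|\le r$, hence $s<s_0$. The event is $\{N=\emptyset\}$.

*Lexicographic past.* The regions are the cones

$$\Big\{l:\ l_1-a_1\ge\max_{i\ge2}|l_i-a_i|\Big\},\qquad1-L\le a_1\le L+1,\quad1\le a_2,\dots,a_d\le L,$$

with height $-a_1$. The cone with apex $(k_1-s_0,k_2,\dots,k_d)$ contains $k$ and avoids $G$.

Consider a cone avoiding both, and put $s=k_1-a_1$. We must show $s<s_0$, and may assume $s\ge1$. The offset $o=\max_{i\ge2}|a_i-k_i|$ satisfies $s<o<L$. The cone contains a site $l$ with $l_1=k_1-1$ and $|l-k|=o+s-1\ge2s$. This site is not in $G_{k,r+1}$, so $s\le r/2<r-1$. Hence $s<s_0$. The event is $\{a_1=L+1\}$.

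In both cases the heights differ by at most $2L$, so the event has probability at least $M^{-2L}/(3L^{d+1})$. On the event, $\xi=1$ on $G\cup\Lambda$, and

$$E[\xi_k|\mathcal F(G)]=P(k\notin N\mid N\cap G=\emptyset)\le3L^{d+1}/M=L^{-2d}.$$

For $r\ge3L$ no region meets $G$. Then $\mathcal F(G)$ is trivial, and the same bound gives $E\xi_k\le L^{-2d}$. Both assertions follow. □

### 2.3 Applications

**Corollary 4.** *Let $h$ be as in Theorem 1, $m=\max|h_k|$ and $A,y>0$. With the constant $C$ of that theorem,*

$$P\Big(\sum h_kX_k\ge A,\ \sum h_k^2(1+\rho_k)\le y\Big)\le\exp\Big(-\frac{A^2}{4Cy}\Big),\tag{18}$$

$$P\Big(\sum h_kX_k\ge A,\ \sum h_k^2(X_k^2+\rho_k)\le y\Big)\le\exp\Big(-\frac{A^2}{4Cy+2CAm}\Big).\tag{19}$$

*For every probability $\nu\ll P$, with relative entropy $H(\nu|P)$,*

$$\sum_k\frac{(E_\nu X_k)^2}{1+E_\nu\rho_k}\le4C\,H(\nu|P).\tag{20}$$

*Proof.* For (18) and (19), use Markov's inequality in (8) and (9) with the weights $th$, where $t=A/(2Cy)$ and $t=A/(2Cy+CAm)$ respectively.

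For (20), the entropy inequality bounds the $\nu$-expectation of the exponent in (8) by $H(\nu|P)$. Take $h_k=E_\nu X_k/(2C(1+E_\nu\rho_k))$ on a finite set, and let this set increase to $\mathbb Z^d$. □

## 3 Second order approach

The main term is now a lag window estimate of the variance, built with the trapezoidal window of [15]. For $j\ge0$ set

$$\kappa_j(x)=\prod_{a=1}^d\min\big(1,(2-2^{-j}|x_a|)_+\big),\qquad V_j=\sum_{k,l\in\Lambda}\kappa_j(k-l)X_kX_l,$$

$$Q=\sum_{k\in\Lambda}(X_k^2+\rho_k),\qquad R_j=\sum_{k\in\Lambda}\sum_{i\ge j}\rho_{k,i}.$$

**Theorem 5.** *For every $0<\delta\le1$ there is a constant $C_\delta$, depending only on $d$ and $\delta$, with the following property. For every field with $|X_k|\le1$, every finite $\Lambda$, every $j\ge0$ and $|t|\le2^{-d(d+1)j}/C_\delta$,*

$$E\exp\Big(tS-\frac{t^2}2\big((1+\delta)|V_j|+\delta Q+C_\delta R_j\big)\Big)\le1.\tag{21}$$

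**Remark.** Since $C_\delta$ does not depend on $j$, one can choose $\delta$ to make $\delta Q$ small, and afterwards choose $j$ to make $C_\delta R_j$ small. This is done in Corollary 8.

We first put (15) in a convenient form.

**Lemma 6.** *Let $b\ge1$, and let $h_k$ be deterministic vectors with $\|h_k\|\le1_\Lambda(k)$ and $\langle h_k,h_l\rangle=0$ whenever $|k-l|>b$. For $|s|\le1/(Cb^{2d})$,*

$$s\sum_{k,l}\big(1-\kappa_j(k-l)\big)\langle h_k,h_l\rangle X_kX_l-C|s|R_j-Cs^2b^{2d}Q\in\mathcal C.\tag{22}$$

*Proof.* Assume $h\neq 0$, fix $u$ and take $\varepsilon=13^{d/2}b^d$. A Whitney pair of order $i$ has $\langle S_B,S_{B'}\rangle=0$ unless $2^i<b$, and in that case both cubes are light. Hence (15) applies to the sum over all Whitney pairs of order at least $j$, with coefficients 1.

A pair of sites $(k,l)$ is counted in this sum exactly when $l\notin B_j(k)^{(1)}$. This has $u$-probability $1-\kappa_j(k-l)$, so averaging over $u$ gives (22). □

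*Proof of Theorem 5.* Let $t\ne0$. Let $\theta\le1/4$ be a small positive number, to be chosen from $d$ and $\delta$, and let $C_1$ be large enough in terms of $d$. Choose $n$ with $(1-8^{-d})^n\le\theta^2$. Let $I$ be the largest integer such that $|t|v_I\le\theta^2/C_1$, and put $J=I-3n$. If $C_\delta$ is large, the condition on $t$ gives $2^{(d+1)j-J}\le\theta$. In particular $J\ge j$.

We shall put almost all of $S$ into a single martingale. Draw $u$ and an independent uniform colour $c$. Say that $k$ is *covered* if the tile of $B_i(k)$ has colour $c$ for some $J\le i\le I$, and let $B(k)$ be the smallest such cube.

The probability $\pi$ that $k$ is not covered does not depend on $k$, by translation invariance. Given $c,u_0,\dots,u_{i-1}$, the corner of $B_{i+3}(k)$ is the corner of $B_i(k)$ minus $2^ie$, with $e$ uniform on $\{0,\dots,7\}^d$. So its tile has colour $c$ with conditional probability at least $8^{-d}$. Therefore $\pi\le\theta^2$.

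Now fix $(u,c)$ and let $\Gamma$ be the set of covered sites of $\Lambda$. For each tile $T$ of order $I$ and colour $c$, set

$$Y_T=\sum_{k\in\Gamma\cap T}X_k,\qquad e_T=\sum_{k\in\Gamma\cap T}E[X_k|\mathcal F_{B(k)}],\qquad U=\sum_TY_T^2.$$

If $k\in\Gamma\cap T$, the tile of $B(k)$ lies in $T$. So (4) gives

$$\mathcal F(T^-)\subset\mathcal F_{B(k)}\subset\mathcal F(T^-\cup T).$$

By (5), the variables $Y_T-e_T$, suitably ordered, are martingale differences.

Put $\tau=t/(1-2\theta)$. Since $|Y_T|$ and $|e_T|$ are at most $7^dv_I$, the choice of $I$ gives

$$|\tau(Y_T-e_T)|\le\theta,\qquad\tau^2(Y_T-e_T)^2\le\tau^2Y_T^2+|\tau e_T|.$$

Thus (30) implies

$$\tau\sum_{k\in\Gamma}X_k-\frac{1+2\theta}2\tau^2U-2|\tau|\sum_T|e_T|\in\mathcal C.\tag{23}$$

The other sites are handled by (9):

$$\frac t\theta\sum_{k\in\Lambda\setminus\Gamma}X_k-\frac{Ct^2}{\theta^2}\sum_{k\in\Lambda\setminus\Gamma}(X_k^2+\rho_k)\in\mathcal C.\tag{24}$$

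Next take orthonormal vectors $f_T$. Set $h_k=f_T$ for $k\in\Gamma\cap T$ and $h_k=0$ outside $\Gamma$, so that $U=\sum\langle h_k,h_l\rangle X_kX_l$. Define

$$V'=\sum_{k,l}\kappa_j(k-l)\langle h_k,h_l\rangle X_kX_l,\qquad a=\frac{1+2\theta}{1-2\theta},\qquad s=\frac{at^2}{2\theta}.$$

With $b=7\cdot2^I$ and $C_1$ large we have $Csb^{2d}\le\theta$, and Lemma 6 gives

$$s(U-V')-CsR_j-s\theta Q\in\mathcal C.\tag{25}$$

Combine (23), (24) and (25) with the weights $1-2\theta$, $\theta$ and $\theta$. The terms in $U$ cancel, and we get

$$tS-\frac{at^2}2V'-Ct^2R_j-C\theta t^2Q-2|t|\sum_T|e_T|-\frac{Ct^2}\theta\sum_{k\in\Lambda\setminus\Gamma}(X_k^2+\rho_k)\in\mathcal C.$$

It remains to average over $(u,c)$, on which $\rho$, $Q$ and $R_j$ do not depend. Since $\pi\le\theta^2$, the last term averages to at most $C\theta t^2Q$.

The average of $\sum_T|e_T|$ is at most

$$\sum_{k\in\Lambda}\sum_{i=J}^I\eta_{k,i}\le\frac{R_j}{v_J}\le\frac{2^{(3n+1)d}C_1}{\theta^2}\,|t|R_j,$$

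by the maximality of $I$.

Finally, if $k,l\in\Lambda$ lie in the same cube of $\mathcal D_J$, then $\langle h_k,h_l\rangle=1_\Gamma(k)$. So the average of $\langle h_k,h_l\rangle$ differs from $1-\pi$ by at most $d|k-l|2^{-J}$. As $\kappa_j(x)=0$ for $|x|\ge2^{j+1}$, the average of $V'$ is at most

$$(1-\pi)V_j+C2^{(d+1)j-J}\sum_{k\in\Lambda}X_k^2\le|V_j|+C\theta Q.$$

Taking $\theta$ small in terms of $d$ and $\delta$ gives (21). □

## 4 Consequences under mixing assumptions

For $1\le p\le\infty$ set

$$\gamma_p(r)=\sup_k\big\|E[X_k\mid X_l,\ |l-k|\ge r]\big\|_p,\qquad\Theta_p=1+\sum_{r\ge1}r^{d-1}\gamma_p(r).$$

The σ-field $\mathcal F_{B_i(k)}$ involves only sites at distance more than $2^i$ from $k$. Hence $\|\eta_{k,i}\|_p\le\gamma_p(2^i)$. Since $\gamma_p$ is nonincreasing,

$$\|1+\rho_k\|_p\le C\Theta_p.\tag{26}$$

For a centered field, $\gamma_\infty(r)\le2\varphi_{\infty,1}(r)$ and $\gamma_1(r)\le4\alpha_{1,\infty}(r)$, where the mixing coefficients compare one site with all the sites at distance at least $r$. With $p=\infty$, (8) and (26) give back the Hoeffding bound of [8, 10] for φ-mixing fields, up to a constant. We now turn to $p=1$.

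### 4.1 Maxima

**Corollary 7.** *Assume $|X_k|\le1$ and $\Theta_1<\infty$. Let $(m_k)$ be finitely supported, and let $\mathcal H$ be a nonempty finite set of real sequences satisfying $|h_k|\le|m_k|$. Then*

$$E\max_{h\in\mathcal H}\Big|\sum_kh_kX_k\Big|\le C\Big(\Theta_1\log(2|\mathcal H|)\sum_km_k^2\Big)^{1/2}.\tag{27}$$

*Proof.* Let $M$ be the maximum and $Y=\sum m_k^2(1+\rho_k)$. By (8), $E\exp(tM-Ct^2Y)\le2|\mathcal H|$ for $t>0$. Jensen's inequality gives $EM\le Ct\,EY+t^{-1}\log(2|\mathcal H|)$. Use (26) and optimize in $t$. □

This is the order obtained for independent signs. For comparison, suppose that we know only $\gamma_1(r)=O(r^{-\beta})$ with $\beta>d$, and take $m=1_\Lambda$. The moment inequalities of [3, 8] then give $L_p$ bounds of order $|\Lambda|^{1/2}$ for $p<2\beta/d$. They lead to a power of $|\mathcal H|$ in (27).

One example is the Salem–Zygmund inequality. Let $\Lambda_n=\{1,\dots,n\}^d$. The supremum of a trigonometric polynomial with frequencies in $\Lambda_n$ is at most twice its maximum on a grid of $(Cn)^d$ points, by Bernstein's derivative bound (see [12]). Applying (27) to real and imaginary parts, we get

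$$E\sup_{x\in\mathbb R^d}\Big|\sum_{k\in\Lambda_n}m_kX_ke^{\mathrm i\langle k,x\rangle}\Big|\le C\Big(\Theta_1\log(2n)\sum_{k\in\Lambda_n}m_k^2\Big)^{1/2}.$$

### 4.2 The Gaussian rate

For a stationary field, $\Theta_1<\infty$ implies the condition of Dedecker's central limit theorem [7], and $\sigma^2=\sum_kE[X_0X_k]$ converges absolutely. Let $\partial\Lambda$ be the set of sites of $\Lambda$ having a nearest neighbour outside $\Lambda$.

**Corollary 8.** *Let the field be stationary and ergodic, with $|X_k|\le1$ and $\Theta_1<\infty$. For every $\varepsilon>0$ there exist $c>0$ and events $\Omega_n$, which almost surely occur for all large $n$, such that*

$$P(|S|\ge A,\ \Omega_n)\le2\exp\Big(-\frac{A^2}{2(\sigma^2|\Lambda|+\varepsilon n^d)}\Big)\tag{28}$$

*for all $n$, all $\Lambda\subset\Lambda_n$ with $|\partial\Lambda|\le cn^d$, and all $0\le A\le cn^d$.*

*Proof.* The construction (7) commutes with translations, so the ergodic theorem applies to $\rho$. Put $\varepsilon'=\varepsilon/8$. Choose $\delta\le1$ such that $\delta\sigma^2$ and $\delta E[X_0^2+\rho_0]$ are less than $\varepsilon'$.

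Let $g_k=\sum_l\kappa_j(l)X_kX_{k+l}$. Choose $j$ such that $C_\delta\sum_{i\ge j}E\rho_{0,i}$ and $|Eg_0-\sigma^2|$ are less than $\varepsilon'$. Let $\bar g_k$ be the average of $g$ over $k+\Lambda_L$. By the mean ergodic theorem we can choose $L$ such that $E|\bar g_0-\sigma^2|<2\varepsilon'$.

Define $\Omega_n$ by

$$\sum_{k\in\Lambda_n}\Big(\delta(X_k^2+\rho_k)+C_\delta\sum_{i\ge j}\rho_{k,i}+2|\bar g_k-\sigma^2|\Big)\le6\varepsilon'n^d.$$

By the pointwise ergodic theorem, this holds almost surely for large $n$.

Since $|\Lambda\triangle(\Lambda+x)|\le2d|x|\,|\partial\Lambda|$, we have $|V_j-\sum_{k\in\Lambda}\bar g_k|\le C'|\partial\Lambda|$, with $C'$ depending on $d,j,L$. If $2C'c\le\varepsilon'$, then on $\Omega_n$

$$(1+\delta)|V_j|+\delta Q+C_\delta R_j\le\sigma^2|\Lambda|+\varepsilon n^d=:y.$$

Apply (21) with $t=\pm A/y$. This is allowed for small $c$, because $|t|\le c/\varepsilon$. □

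The event $\Omega_n$ does not depend on $\Lambda$, so (28) can be summed over many sets. Let $\mathcal A_n$ be families of subsets of $\Lambda_n$ whose boundaries are uniformly $o(n^d)$, with $|\mathcal A_n|\to\infty$ and $\log|\mathcal A_n|=o(n^d)$. Under the assumptions of Corollary 8,

$$\max_{\Lambda\in\mathcal A_n}\Big|\sum_{k\in\Lambda}X_k\Big|\le\big(\sigma+o_P(1)\big)\sqrt{2n^d\log|\mathcal A_n|}.$$

This is the union bound for independent Gaussian variables of variance $\sigma^2$, with the same constant.

## A Technical inequalities

**Proposition 9.** *The class $\mathcal C$ is stable under decreasing a variable, under averaging over a parameter, and under combinations with nonnegative weights of sum at most 1.*

*Let $\mathcal G_1\subset\dots\subset\mathcal G_{n+1}$ be σ-fields, and let $\xi_a$ be $\mathcal G_{a+1}$-measurable for $1\le a\le n$. If $|\xi_a|\le b_a$, with $b_a$ bounded and $\mathcal G_a$-measurable, then*

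$$\sum_a\big(\xi_a-E[\xi_a|\mathcal G_a]-b_a^2/2\big)\in\mathcal C.\tag{29}$$

*If $|\xi_a|\le\theta\le1/2$, then*

$$\sum_a\big(\xi_a-E[\xi_a|\mathcal G_a]-(\tfrac12+\theta)\xi_a^2\big)\in\mathcal C.\tag{30}$$

*Proof.* The stability properties follow from the monotonicity and convexity of the exponential, Fubini's theorem and $0\in\mathcal C$.

In both sums, the exponential of the $a$-th term has conditional expectation at most 1 given $\mathcal G_a$. For (29) this is Hoeffding's lemma. For (30), the series of the logarithm gives $x-(\frac12+\theta)x^2\le\log(1+x)$ when $|x|\le\theta$, and we conclude with $1+E[\xi_a|\mathcal G_a]\le\exp E[\xi_a|\mathcal G_a]$. Successive conditioning completes the proof. □
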